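\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Cost}{\mathsf{Cost}}

\begin{document}

\begin{center}
{\Large \textbf{The Complexity of Multilevel Markov chain Simulation\\[1mm] under Slow Mixing}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper determines the cost of estimating an expectation when all one can do is run Markov chains
that target a hierarchy of discretizations. At mesh size $h$, a step costs $h^{-\gamma}$ and has mean square
error $h^{\beta}$, and the chain mixes in $h^{-\zeta}$ steps, where $0<\zeta<\beta/2$. If common random
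numbers do not increase the distance between two states, the usual multilevel exponent is optimal.
If they may increase it by a fixed factor per step, however close to one, a different law holds.
The optimal cost for error $\epsilon$ is then $\epsilon^{-p^\star+o(1)}$, where $p^\star$ always exceeds $2$ and
is obtained from an explicit quadratic equation. For $(\beta,\gamma,\zeta)=(4,1,1)$ the exponent jumps from $2$ to
$1+\sqrt2$. We give an estimator that attains $p^\star$ and a matching lower bound for all adaptive randomized
algorithms with this access. We also show that, when all levels share a mixing time $t$, no such algorithm
can guarantee a cost of $\epsilon^{-2}$ times a polynomial in $t$ and $\log(1/\epsilon)$.
\end{abstract}

\section{Introduction}

Let $\pi$ be a probability measure on a space $\X$ and let $\varphi:\X\to\mathbb{R}$. The aim is to compute
$$
\pi(\varphi)=\int_\X\varphi(x)\pi(dx)
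$$
with mean square error (MSE) at most $\epsilon^2$. When $\pi$ comes from a continuum model, one works with
approximations $\pi_0,\pi_1,\dots$ of decreasing mesh sizes $h_l$ and increasing cost. Multilevel Monte Carlo
\cite{giles,hein} estimates separately the terms of
$$
\pi_L(\varphi)=\pi_0(\varphi)+\sum_{l=1}^L[\pi_l-\pi_{l-1}](\varphi).
$$
Suppose that the levels can be sampled jointly, and that one sample with root mean square error $\epsilon$ costs
$\epsilon^{-p_1}$. The total cost is then $\epsilon^{-\max\{2,p_1\}}$, up to logarithms.

Often $\pi_l$ is accessible only through a Markov chain $X_n=\xi_l(X_{n-1},U_n)$. Jasra, Law and Xu \cite{jlx}
proposed to couple the levels by feeding the same random numbers $U_n$ to the maps $\xi_l$ and $\xi_{l-1}$.
This needs nothing except the code that runs each chain. Their variance bound assumes that the maps contract
in mean square and that the chains mix uniformly in $l$. They expect that the contraction can be relaxed
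considerably, and they warn against mixing rates that vanish under refinement \cite[Section 3.1]{jlx}.
This leaves open what can be achieved from the maps alone, by any method, when neither property is available.

We determine the optimal exponent. Let a step at level $l$ cost $h_l^{-\gamma}$ and have mean square error
$h_l^\beta$, and let the mixing time be of order $h_l^{-\zeta}$ with $0<\zeta<\beta/2$. Let $\tau$ bound the factor
by which one step with common random numbers can multiply the mean square distance between two states.
The assumption in \cite{jlx} is $\tau<1$. For $\tau=1$ the optimal exponent is $\max\{2,p_1\}$, and common random
numbers attain it. For every $\tau>1$ it is the larger root of
\begin{equation}\label{eq:quad}
(p-2)(p-p_1)=2a\,(2+\kappa-p),\qquad
\kappa=\frac{2\gamma}{\beta},\quad a=\frac{2\zeta}{\beta-2\zeta},\quad p_1=\frac{2(\gamma+\zeta)}{\beta-2\zeta},
\end{equation}
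if $p_1<2+\kappa$, and it is $p_1$ otherwise. Thus, for $\tau>1$, an arbitrarily mild polynomial loss of mixing
rules out the canonical cost $\epsilon^{-2}$, however accurate the discretization is. The same argument shows that,
for a level-independent mixing time $t$, the factor in front of $\epsilon^{-2}$ cannot be polynomial in $t$.

Earlier multilevel methods for invariant measures rely on contraction, as in \cite{arv,gmsvz,jlx}, or on the
evaluation of densities, as in \cite{dodwell,hoang}. The closest work without contraction is that of Fang and Giles
\cite{fang}. For diffusions with additive noise they obtain the cost $\mathcal{O}(\epsilon^{-2}|\log\epsilon|^2)$ by
altering the dynamics and correcting with Girsanov weights. That method uses more than the maps, and its mixing
rate is fixed. Lower bounds that match multilevel algorithms are known for infinite-dimensional quadrature
\cite{creutzig}. We are not aware of one that captures the interaction between mixing and discretization.

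Several ingredients of our estimator are known. It writes a difference of kernels as a signed pair of states, as in
measure-valued differentiation \cite{mvd}. The resulting sum is a martingale control variate in the sense of
\cite{henderson}. A recursive use of such telescoping identities appears in \cite{alfonsi}, and repeated splitting
towards the terminal time in \cite{branch}. The lower bound uses the classical fact that adaptation does not help
with linear observations of a Gaussian vector \cite{tww}. The exponent \eqref{eq:quad}, the hard problems and the
argument that no simulation tree can do better are, to our knowledge, new.

The rest of the article is organized in the following way. Section \ref{sec:methods} defines the model of
computation and the estimator. Section \ref{sec:theory} states the results, Section \ref{sec:numerics} evaluates the
exponents in an example and Section \ref{sec:summary} discusses their scope. The proofs are in Appendices
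\ref{app:upper}, \ref{app:lower} and \ref{app:verify}.

\section{Methodology}\label{sec:methods}

\subsection{Notations}

Let $(\X,d)$ be a complete separable metric space. We write $\|f\|_{\rm Lip}$ for the Lipschitz constant of $f$,
$\|f\|_\chi$ for its norm in $\mathbb{L}_2(\chi)$, and $W_1$ for the Wasserstein distance of order one.
For a random variable, $\|\cdot\|_2$ is the $\mathbb{L}_2$ norm. A Markov kernel acts on functions by
$Kf(x)=\int f(y)K(x,dy)$. Indicators are written $\I\{\cdot\}$, and $u_{j:k}=(u_j,\dots,u_k)$.
Throughout, $\epsilon$ is sufficiently small, and $C$ is a constant that depends only on the fixed numerical
parameters. The notation $A\lesssim A'$ means $A\le C\log(1/\epsilon)^C A'$.

\subsection{Set-Up}

A \emph{problem} consists of a space $(\X,d)$, a starting point $x_0\in\X$, a function $\varphi$ with
$\|\varphi\|_{\rm Lip}\le1$, a probability space $(\U,\mu)$ of seeds, and measurable maps
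$\xi_l:\X\times\U\to\X$ for $l\ge0$. The law of $\xi_l(x,U)$, for $U\sim\mu$, is $K_l(x,\cdot)$. Under the
assumptions of Section \ref{sec:theory}, $K_l$ has an invariant law $\pi_l$ and these laws converge to a limit $\pi$.

Fix $\beta,\gamma>0$ and $0\le\zeta<\beta/2$. With $\kappa,a,p_1$ as in \eqref{eq:quad}, set
$$
h_l=2^{-l},\qquad \delta_l=h_l^{\beta/2},\qquad b=2-a(1+\kappa).
$$
Then $h_l^{-\gamma}=\delta_l^{-\kappa}$ and $p_1=2+\kappa-b$. If $\zeta>0$, then $\delta_l=(h_l^\zeta)^{1+1/a}$.

An \emph{algorithm} is told the numerical parameters, $(\U,\mu)$ and $\varphi(x_0)$, and at first it holds only the
state $x_0$. In a \emph{call} it selects a state $x$ that it holds, a level $l$ and any seed $u$, and pays
$h_l^{-\gamma}$. It then also holds $\xi_l(x,u)$ and is told the value of $\varphi$ there. Its choices, including when
to stop and what to return, may be random and may depend on all the values seen so far. States can be stored and
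reused without limit, but cannot otherwise be inspected or altered. The model includes time averages, common and
antithetic random numbers, quasi-Monte Carlo seeds, splitting, changes of level along a path and adaptive sample
sizes. In particular it includes the estimator of \cite{jlx}.

\subsection{Approach}\label{sec:approach}

\subsubsection{Schedules}

Let $\zeta>0$. The estimator has two tuning parameters, an integer $m\ge1$ and $q\in(0,1)$. Put $j_0=0$ and
$j_k=\lceil q^{m-k}\log_2(1/\epsilon)\rceil$ for $1\le k\le m$, and define
$$
n_j=\lceil 2^{aj}\rceil,\qquad \eta_k=2^{-j_k},\qquad T_k=n_{j_k}.
$$
Time is counted backwards, as the number of steps that remain. When $n$ steps remain, \emph{schedule $k$} uses the
least level $l(k,n)$ with $\delta_{l(k,n)}\le\eta_k/n$. The mean of $\varphi$ at the end of the schedule is
$$
g_{k,n}=K_{l(k,n)}\cdots K_{l(k,1)}\varphi,\qquad g_{k,0}=\varphi .
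$$

Two schedules will be coupled for only one step at a time. From a state $X_n$, and with i.i.d.\ seeds, generate
\begin{equation}\label{eq:pairs}
X_{i-1}=\xi_{l(k,i)}(X_i,U_i),\qquad \widetilde X_{i-1}=\xi_{l(k-1,i)}(X_i,U_i),\qquad i=n,\dots,1.
\end{equation}
Both moves start at $X_i$. Since $\E[g_{k-1,i-1}(\widetilde X_{i-1})\mid X_i]=g_{k-1,i}(X_i)$, telescoping gives
\begin{equation}\label{eq:identity}
g_{k,n}(X_n)=g_{k-1,n}(X_n)+\E\Big[\sum_{i=0}^{n-1}\{g_{k-1,i}(X_i)-g_{k-1,i}(\widetilde X_i)\}\,\Big|\,X_n\Big].
\end{equation}

\subsubsection{The Estimator}

For $1\le k\le m$ and $0\le n\le T_k$, an estimator $G_k(n,x)$ of $g_{k,n}(x)$ is defined recursively.
\begin{enumerate}
\item Start one particle at $x$, with $n$ steps remaining. For $j=j_k-1,\dots,j_{k-1}$, move all particles
independently under schedule $k$ until $n\wedge n_j$ steps remain, and then replace each by four copies.
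This leaves $(\eta_{k-1}/\eta_k)^2$ particles with $n'=n\wedge T_{k-1}$ steps remaining.
\item From each particle $X_{n'}$, independently, generate \eqref{eq:pairs}. If $k=1$, give the particle the score
$\varphi(X_0)$. If $k\ge2$, give it the score
$$
\overline G_{k-1}(n',X_{n'})+\sum_{i=0}^{n'-1}\{\overline G_{k-1}(i,X_i)-\overline G_{k-1}(i,\widetilde X_i)\},
$$
where each $\overline G_{k-1}$ is the average of $T_{k-1}$ new independent runs of $G_{k-1}$.
\item Return the average of the scores.
\end{enumerate}
The estimate of $\pi(\varphi)$ is $G_m(T_m,x_0)$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

Let $c\in(0,1/2]$ and $\tau\in[1,\infty]$. Let $\mathcal{R}$ be the set of laws $K_{l_1}\cdots K_{l_n}(x_0,\cdot)$, over
all $n\ge0$ and all deterministic sequences of levels.

\begin{itemize}
\item[({\bf A1})] For all $l\ge0$ and $x,y\in\X$,
$$
W_1(K_l(x,\cdot),K_l(y,\cdot))\le(1-ch_l^\zeta)\,d(x,y).
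$$
\item[({\bf A2})] For all $\chi\in\mathcal{R}$ and $l<l'$,
$$
\int d(x,x_0)^2\chi(dx)\le1,\qquad \iint d(\xi_l(x,u),\xi_{l'}(x,u))^2\mu(du)\chi(dx)\le h_l^\beta .
$$
\item[({\bf A3})] If $\tau<\infty$, then for all $l\ge0$ and $x,y\in\X$,
$$
\int d(\xi_l(x,u),\xi_l(y,u))^2\mu(du)\le\tau\, d(x,y)^2 .
$$
\end{itemize}

(A1) is positive curvature in the sense of \cite{ollivier}. It asks that some coupling contracts, but not that the
common seed realizes it. (A2) is an averaged form of the one-step accuracy assumption (A5) of \cite{jlx}. On a bounded
space it follows from that assumption after $d$ and $\varphi$ are divided by a constant. It also allows error bounds
weighted by a common Lyapunov function, as in \cite{rudolf}. (A3) is assumption (A4) of \cite{jlx} without the
requirement $\tau<1$. We do not assume that the levels are close in total variation.

Under (A1--2), refinement may add components that are smaller but slower. Lemma \ref{lem:forget} shows that what
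remains of the initial state after $n$ steps is of order $n^{-1/a}$, up to logarithms.

\subsection{Main Result}

Consider the algorithms that have MSE at most $\epsilon^2$ on every problem satisfying (A1--3). Let
$\Cost(\epsilon)$ be the infimum, over these algorithms, of the supremum of the expected cost over these problems.

If $b\le0$, set $p^\star=p_1$. If $b>0$, let $p^\star$ be the solution of \eqref{eq:quad} in the interval
$(\max\{2,p_1\},2+\kappa)$. It exists and is unique, because on this interval the left side increases from zero and
the right side decreases to zero. In both cases $p^\star>2$.

\begin{theorem}\label{theo:main}
Let $0<\zeta<\beta/2$, and let $c$ and $\tau$ be fixed. Then, as $\epsilon\to0$,
$$
\Cost(\epsilon)=\begin{cases}\epsilon^{-\max\{2,p_1\}+o(1)}&\text{if }\tau=1,\\[1mm]
\epsilon^{-p^\star+o(1)}&\text{if }1<\tau\le\infty.\end{cases}
$$
\end{theorem}

\begin{theorem}\label{theo:poly}
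Let $\zeta=0$ and $c=1/t$, where $t=\epsilon^{-s}$.
\begin{enumerate}
\item If $\tau=1$ and $\beta\ge\gamma$, then $\Cost(\epsilon)\lesssim t^3\epsilon^{-2}$ for every $s>0$.
\item If $\tau>1$, then for every $P>0$ there is an $s>0$ such that $\Cost(\epsilon)\ge t^P\epsilon^{-2}$ for all small
$\epsilon$.
\end{enumerate}
\end{theorem}

The quadratic arises from a balance between two costs. For $b>0$ put $\nu=p^\star-2$ and $q=(\kappa-\nu)/b$.
Then $q\in(0,1)$, $p^\star-p_1=b(1-q)$, and \eqref{eq:quad} becomes
\begin{equation}\label{eq:balance}
\nu=\kappa-bq=q(\nu+2a).
\end{equation}
Suppose that, at tolerance $\eta$, the product of variance and cost is $\eta^{-\nu}$. If one applies
\eqref{eq:identity} with the coarser tolerance $\eta^q$, the accurate steps contribute $\eta^{-\kappa+bq}$ to this
product. The coarser problem has to be solved at about $T=\eta^{-aq}$ signed points, which multiplies its own product
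$\eta^{-q\nu}$ by $T^2$. Equation \eqref{eq:balance} equates the two contributions. The content of the lower bound is
that the factor $T^2$ cannot be avoided.

The upper bounds follow from the next two results, which are proved in Appendix \ref{app:upper}.
Logarithmic factors in the MSE are removed by running the methods with $\epsilon/\log(1/\epsilon)^C$ in place of
$\epsilon$.

\begin{prop}\label{prop:upper}
Assume (A1--2) with $\zeta>0$. The estimator $G_m(T_m,x_0)$ has MSE $\lesssim\epsilon^2$. If $b>0$ and $q$ is as in
\eqref{eq:balance}, its cost is $\lesssim\epsilon^{-p^\star-\kappa q^{m-1}}$. If $b\le0$ and $m=1$, its cost is
$\lesssim\epsilon^{-p_1}$.
\end{prop}

\begin{prop}\label{prop:crn}
Assume (A1--3) with $\tau=1$ and $c\ge\epsilon^s$ for a fixed $s>0$. Let $L$ be the least level with
$h_L^{\beta/2-\zeta}\le c\epsilon$. Common random numbers give MSE $\lesssim\epsilon^2$ at cost
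$\lesssim c^{-3}\epsilon^{-2}\sum_{l=0}^Lh_l^{\beta-\gamma-3\zeta}$, with constants that do not depend on $c$.
\end{prop}

The lower bounds, and the two theorems, are proved in Appendix \ref{app:lower}.

\begin{rem}
The two exponents in Theorem \ref{theo:main} differ exactly when $b>0$, that is, when
$\zeta<\beta^2/(3\beta+2\gamma)$. For $\tau=1$ the exponent is $2$ as long as $3\zeta\le\beta-\gamma$. As $\zeta\to0$,
both exponents tend to $\max\{2,\kappa\}$. The additional loss therefore needs slow mixing and expansion together.
\end{rem}

\subsection{Verifying the Assumptions}

We consider a random scan Gibbs sampler in growing dimension. Let $\zeta>1$, $\alpha>\zeta+1$ and
$$
\X=\{0,\dots,S\}^{\mathbb{N}},\qquad d(x,y)=\sum_{j\ge1}j^{-\alpha}\I\{x_j\ne y_j\}.
$$
Let $H$ be a real function on the sequences with finitely many non-zero entries. Let $\pi_l\propto e^{-H}$ on the
sequences that vanish beyond coordinate $2^l$. Let $D_{ij}$ be the supremum of the total variation distance between
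the full conditionals of coordinate $i$ at two finitely supported sequences that differ only at $j$.

The seed consists of an index $i$, drawn with probability $\psi_i\propto i^{-\zeta}$, and an independent uniform
variable $u$. The map $\xi_l$ first sets the coordinates beyond $2^l$ to zero. If $i\le2^l$, it then replaces
coordinate $i$ by the $u$-quantile of its full conditional.

\begin{itemize}
\item[({\bf B1})] For every $j\ge1$, $\ \sum_{i\ge1}i^{-\zeta-\alpha}D_{ij}\le\frac12j^{-\zeta-\alpha}$.
\end{itemize}

\begin{prop}\label{prop:verify}
Assume (B1). After $d$ is divided by a constant, (A1--2) hold with $c=\psi_1/2$ and $\beta=\alpha+\zeta-1>2\zeta$.
\end{prop}

\noindent The proof is in Appendix \ref{app:verify}. Proposition \ref{prop:upper} thus applies to this sampler, whether
or not chains with common seeds approach each other.

\section{Numerical Illustration}\label{sec:numerics}

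The table evaluates the exponents for $\beta=4$ and $\gamma=1$, the rates reported in the experiment of \cite{jlx}.
The entries come from the formulae and not from simulation. The last column is the exponent of $\epsilon^{-2}$ steps at
the single level whose bias bound is $\epsilon$.

\begin{center}
\begin{tabular}{cccc}
\toprule
$\zeta$ & optimal, $\tau=1$ & optimal, $\tau>1$ & single level\\
\midrule
$1/4$ & $2$ & $(17+\sqrt{149})/14\approx2.086$ & $2.571$\\
$1/2$ & $2$ & $(7+\sqrt{37})/6\approx2.180$ & $2.667$\\
$1$ & $2$ & $1+\sqrt2\approx2.414$ & $3$\\
\bottomrule
\end{tabular}
\end{center}

For $\zeta=1$ one has $q=3-2\sqrt2$, so the exponent in Proposition \ref{prop:upper} is within $0.015$ of the optimum
already for $m=3$.

\section{Summary}\label{sec:summary}

We have found the optimal cost exponent of multilevel estimation from the maps of slowly mixing Markov chains. In this
setting the contraction assumption of \cite{jlx} can be relaxed to non-expansion without changing the multilevel
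exponent. When $b>0$, relaxing it to any fixed $\tau>1$ raises the exponent for every algorithm.

The lower bounds concern the model of Section \ref{sec:methods}. They do not apply to methods that evaluate densities
or use the internal structure of the states; they show that some such information is needed to beat $p^\star$. The hard
problems have unbounded state spaces and satisfy (A2) in its averaged form. We do not prove the lower bound for the
smaller class in which the one-step error is bounded uniformly in the state, or in which the levels are close in total
variation. The range $\zeta\ge\beta/2$, where (A1--2) no longer control the bias, is not treated.

\appendix

\section{Variance and Cost Results}\label{app:upper}

Assume (A1--2) throughout this appendix. By (A1), $\|K_lf\|_{\rm Lip}\le(1-ch_l^\zeta)\|f\|_{\rm Lip}$, so every $g_{k,n}$
is $1$-Lipschitz. By Jensen's inequality and (A2), for $\chi\in\mathcal{R}$,
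\begin{equation}\label{eq:basic}
\|K_lf\|_\chi\le\|f\|_{\chi K_l},\qquad \|(K_l-K_{l'})f\|_\chi\le\delta_{l\wedge l'}\|f\|_{\rm Lip}.
\end{equation}

\begin{lem}\label{lem:bias}
Each $K_l$ has a unique invariant law $\pi_l$ with a finite first moment, and $\pi_l$ converges in $W_1$ to a law $\pi$.
For $\chi\in\mathcal{R}$,
$$
\|K_l^n\varphi-\pi_l(\varphi)\|_\chi\le2e^{-cnh_l^\zeta},\qquad |\pi_l(\varphi)-\pi(\varphi)|\le c^{-1}h_l^{\beta/2-\zeta}.
$$
\end{lem}

\begin{proof}
The kernel $K_l$ is a strict contraction of the complete space of laws with a finite first moment. Its fixed point is
the limit of $K_l^n(x_0,\cdot)$, so $\int d(y,x_0)\pi_l(dy)\le1$. Hence
$|K_l^n\varphi(x)-\pi_l(\varphi)|\le e^{-cnh_l^\zeta}(d(x,x_0)+1)$, which gives the first bound. For $l<l'$, apply
$$
K_{l'}^n-K_l^n=\sum_{i=0}^{n-1}K_{l'}^{n-1-i}(K_{l'}-K_l)K_l^i
$$
to a $1$-Lipschitz function, evaluate at $x_0$, use \eqref{eq:basic} and let $n\to\infty$. This gives
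$W_1(\pi_l,\pi_{l'})\le\delta_l/(ch_l^\zeta)$, and the remaining claims follow.
\end{proof}

\begin{lem}\label{lem:forget}
Let $\zeta>0$. For $1\le k\le m$, $1\le n\le T_m$ and $\chi\in\mathcal{R}$,
$$
\|g_{k,n}-\pi(\varphi)\|_\chi\lesssim\eta_k+n^{-1/a}.
$$
\end{lem}

\begin{proof}
By (A2) the left side is at most $2$. This suffices if $cn\le2\log(1/\epsilon)$. Otherwise let $l$ be the largest level
with $cnh_l^\zeta\ge2\log(1/\epsilon)$. Then $h_l^\zeta\lesssim1/n$ and $\delta_l\lesssim n^{-1-1/a}$. Lemma
\ref{lem:bias} gives $\|K_l^n\varphi-\pi(\varphi)\|_\chi\lesssim\epsilon^2+n^{-1/a}$. Moreover
$$
g_{k,n}-K_l^n\varphi=\sum_{i=1}^nK_{l(k,n)}\cdots K_{l(k,i+1)}(K_{l(k,i)}-K_l)K_l^{i-1}\varphi .
$$
By \eqref{eq:basic}, term $i$ has norm at most $\delta_l+\eta_k/i$. The sum of these bounds is
$\lesssim n^{-1/a}+\eta_k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
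During step 1, the average over the particles of $g_{k,i}$, with $i$ the number of remaining steps, is a martingale.
Together with \eqref{eq:identity}, this shows by induction that $\E[G_k(n,x)]=g_{k,n}(x)$. All levels are chosen
deterministically, so if the starting state has its law in $\mathcal{R}$, then so does every state generated.

\smallskip\noindent\textbf{Variance.}
Let $V_k$ be the supremum of $\E[(G_k(n,X)-g_{k,n}(X))^2]$ over $n\le T_k$ and $X\sim\chi\in\mathcal{R}$. The error is a
sum of orthogonal increments: one for each $j$ in step 1, and one for step 2.

Stage $j$ moves $4^{j_k-1-j}$ conditionally independent particles. Its increment is zero if $n\le n_j$. Otherwise, by
Lemma \ref{lem:forget}, it has second moment $\lesssim4^{j-j_k}(\eta_k+2^{-j})^2\lesssim\eta_k^2$. The number of stages
is $\mathcal{O}(\log(1/\epsilon))$.

In step 2 with $k=1$, the expected conditional variance of a score is at most $1=\eta_0^2$. Let $k\ge2$. Since
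$g_{k-1,i}$ is $1$-Lipschitz, (A2) gives
$$
\Big\|\sum_{i=0}^{n'-1}\{g_{k-1,i}(X_i)-g_{k-1,i}(\widetilde X_i)\}\Big\|_2\le\sum_{i=1}^{n'}\frac{\eta_{k-1}}{i}\lesssim\eta_{k-1}.
$$
Given the states in \eqref{eq:pairs}, the errors of the averages $\overline G_{k-1}$ are independent and centred. They
contribute at most $(2T_{k-1}+1)V_{k-1}/T_{k-1}\le3V_{k-1}$ to the variance of a score. With $V_0=0$ we obtain
$$
V_k\lesssim\eta_k^2+(\eta_k/\eta_{k-1})^2(\eta_{k-1}^2+V_{k-1}).
$$
As $m$ is fixed, $V_m\lesssim\epsilon^2$. By Lemma \ref{lem:forget} the bias of $G_m(T_m,x_0)$ is
$\lesssim\eta_m+T_m^{-1/a}\lesssim\epsilon$.

\smallskip\noindent\textbf{Cost.}
A step of schedule $k$ with $i$ steps remaining costs at most $2^\gamma(i/\eta_k)^\kappa$. Stage $j$ starts with at most
$n_{j+1}$ steps remaining, so it costs at most
$$
C\,4^{j_k-j}\,2^{aj(1+\kappa)}\eta_k^{-\kappa}=C\eta_k^{-2-\kappa}2^{-bj}.
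$$
The moves \eqref{eq:pairs} obey the same bound with $j=j_{k-1}$. Step 2 also makes at most
$3T_{k-1}^2(\eta_{k-1}/\eta_k)^2$ runs of $G_{k-1}$. Let $\Gamma_k$ be $\eta_k^2$ times the largest cost of $G_k$, and let
$\Gamma_0=0$. Then
$$
\Gamma_k\lesssim\eta_k^{-\kappa}\max\{\eta_{k-1}^b,\eta_k^b\}+\eta_{k-1}^{-2a}\,\Gamma_{k-1}.
$$
If $b\le0$ and $m=1$, the cost is $\lesssim\epsilon^{-2-\kappa+b}=\epsilon^{-p_1}$. If $b>0$, then
$\Gamma_1\lesssim\eta_1^{-\kappa}$. For $k\ge2$, $\eta_{k-1}$ is within a constant factor of $\eta_k^q$, so
\eqref{eq:balance} gives $\Gamma_k\lesssim\eta_1^{-\kappa}\eta_k^{-\nu}$ by induction. Take $k=m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:crn}]
For $1\le l\le L$, run levels $l$ and $l-1$ from $x_0$ with common seeds, as in \cite{jlx}, for
$n=\lceil2c^{-1}h_l^{-\zeta}\log(1/\epsilon)\rceil$ steps. Take the difference of the two final values of $\varphi$. For
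$l=0$, take the final value of a single chain. By Lemma \ref{lem:bias}, the means of these variables sum to
$\pi(\varphi)$ up to an error of at most $\epsilon+4(L+1)\epsilon^2$.

By (A2) and (A3) with $\tau=1$, each step adds at most $\delta_{l-1}$ to the $\mathbb{L}_2$ distance between the chains.
The variable at level $l$ therefore has variance $\lesssim c^{-2}h_l^{\beta-2\zeta}$, and it costs
$\lesssim c^{-1}h_l^{-\gamma-\zeta}$. Average $\lceil(c\epsilon)^{-2}h_l^{\beta-2\zeta}\rceil$ independent copies. The number
inside the ceiling is at least $2^{-\beta}$, and $L\lesssim1$, so both bounds follow.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Two Elementary Bounds}

\begin{lem}\label{lem:easy}
For $\zeta>0$ and every $\tau\ge1$, $\ \Cost(\epsilon)\ge C^{-1}\epsilon^{-\max\{2,p_1\}}$.
\end{lem}

\begin{proof}
Take $\X=\{0,1\}$, $\varphi(x)=x$ and $\xi_l(x,u)=f(u)$, with $u$ uniform on $[0,1]$. It is classical that a randomized
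algorithm needs at least $C^{-1}\epsilon^{-2}$ expected evaluations to estimate the integral of an arbitrary measurable
$f:[0,1]\to\{0,1\}$ with MSE $\epsilon^2$; see \cite{novak,tww}.

Next put $\eta=8\epsilon$, $r=\eta^a$, $\X=[0,\eta]$, $x_0=0$ and
$$
\xi_l(x,u)=\big(1-(r\vee h_l^\zeta)\big)x+r\eta\,\I\{h_l^\zeta\le r\},\qquad\varphi_\pm(x)=\pm(x-\eta/2)_+ .
$$
(A1) and (A3) are clear. For $l<l'$ the maps differ only if $h_l^\zeta>r$, and then by at most
$h_l^\zeta\eta\le\delta_l$, so (A2) holds. The limit law is the point mass at $\eta$, so $\pi(\varphi_\pm)=\pm4\epsilon$.

The two problems give the same observations until a state above $\eta/2$ is produced. An algorithm with MSE at most
$\epsilon^2$ on both must produce one with probability at least $1/2$. This takes more than $1/(2r)$ calls with
$h_l^\zeta\le r$, which cost at least $r^{-1-\gamma/\zeta}/2=\eta^{-p_1}/2$ in total.
\end{proof}

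\subsection{The Hard Problems}

The hard problem is a linear autoregression. An unknown number $\theta$ is passed down a line of increasingly noisy
coordinates, and each transfer takes place only at sufficiently accurate levels. The seeds are relabelled in a
state-dependent way, so that two chains stop sharing their noise soon after they use different levels.

The class of problems grows with $\tau$, so we may assume $1<\tau<\infty$. Fix $m\ge2$. We treat the two theorems
together. From now on put
$$
\eta=\epsilon\log(1/\epsilon)^{\Lambda+1},\qquad\eta_k=\eta^{q^{m-k}},\qquad\sigma_k=\eta_k\sqrt{r_k}\qquad(1\le k\le m),
$$
with the following choices.
\begin{itemize}
\item \emph{Case I}: $\zeta>0$, $b>0$ and $c$ is fixed. Take $q$ from \eqref{eq:balance}, $r_k=\eta_k^a$ and
$\Lambda=3+1/a$.
\item \emph{Case II}: $\zeta=0$ and $c=\epsilon^s$. Take $q=(\kappa\wedge1)/4$, $r_k=2c$ and $\Lambda=3$.
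\end{itemize}
Let $l^*$ be the least level with $\delta_{l^*}\le r_m\eta$, and put $\omega_j=\delta_{l^*}\tau^{j/2}$. Let $B$ be the least
integer with $(\sqrt\tau-1)\,\omega_{B-1}\ge4m$. Then $B$ is of exact order $\log(1/\epsilon)$ and $\omega_{B-1}\le C$. Put
$\lambda=1-1/B$, so that $\lambda^B\ge1/4$, and put $\rho_l=2ch_l^\zeta$.

Call level $l$ \emph{coarse} if $\rho_l>1/B$. For $1\le k<m$, call it \emph{$k$-accurate} if $\delta_l\le r_k\eta_{k+1}$.
Three facts hold for small $\epsilon$.
\begin{itemize}
\item[(F1)] If $\rho_l>r_k$, then $\rho_l\eta_k\le\delta_l$.
\item[(F2)] If $l$ is coarse, then $\delta_l\ge B^{2-\Lambda}$.
\item[(F3)] If $l\ge l^*$, then $l$ is not coarse, and for each $k$ it is $k$-accurate with $\rho_l\le r_k$.
\end{itemize}
In Case I these follow from $\rho_l\le h_l^\zeta$ and $\delta_l=(h_l^\zeta)^{1+1/a}$. In Case II, $\rho_l=r_k\le1/B$, so the
first two are vacuous and the third is immediate.

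Let $M$ be a large integer and $[M]=\{1,\dots,M\}$. The seed $u_{0:B}$ is uniform on $[M]^{B+1}$. A state is
$$
x=(w_{0:B-1},\,y_{1:m-1},\,v_{1:B})\in\{0,\dots,M\}^B\times\mathbb{R}^{m-1}\times\mathbb{R}^B,
$$
and $x_0=0$. We call the $w_j$ \emph{tags}. The problem is specified by a number $\theta$, a real table
$Z=(Z_k(i):0\le k<m,\ i\in[M])$, and a finite family $\Pi$ of permutations of $[M]$.

At a coarse level, $\xi_l(x,u)=x_0$. At any other level, first compute
$$
w_0'=\Pi_{0,\,w_0,\,l\wedge l^*,\,u_{1:B}}(u_0),\qquad w_j'=\Pi_{j,\,w_{j-1}}(u_j)\quad(1\le j\le B).
$$
The new tags are $w'_{0:B-1}$, and $i=w_B'$ is the \emph{index} of the step. With the conventions $y_m=\theta$ and
$v_0=y_1$, the other new coordinates are
\begin{align}
y_k'&=\big(1-(r_k\vee\rho_l)\big)y_k+\tfrac12r_k\,\I\{l\text{ is }k\text{-accurate}\}\,y_{k+1}+\sigma_kZ_k(i),
&&1\le k<m,\label{eq:y}\\
v_j'&=\lambda v_{j-1}+\I\{j=B\}Z_0(i),&&1\le j\le B.\label{eq:v}
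\end{align}
By (F3), $\xi_l=\xi_{l^*}$ for $l\ge l^*$. Finally let $\varphi(x)=B^{-\Lambda}v_B$ and $d=B^{-\Lambda}d_0$, where, with
$\max\emptyset=0$,
$$
d_0(x,\tilde x)=|(y,v)-(\tilde y,\tilde v)|_\infty+\max\{\omega_j:w_j\ne\tilde w_j\}.
$$

Write $\bar Z_k=M^{-1}\sum_iZ_k(i)$. Call $(\theta,Z)$ \emph{typical} if $|\theta|\le6\eta$ and, for every $k$,
$|\bar Z_k|\le r_m\eta^2$ and $M^{-1}\sum_iZ_k(i)^2\le2$.

\begin{lem}\label{lem:admissible}
If $(\theta,Z)$ is typical, then for any permutations the problem satisfies (A1--3), and
$$
\big|2^{m-1}\lambda^{-B}B^\Lambda\,\pi(\varphi)-\theta\big|\le C\eta^2 .
$$
\end{lem}

\begin{proof}
At a level that is not coarse, $u_{0:B}\mapsto w'_{0:B}$ is a bijection. Hence $w'_{0:B}$ is uniform, whatever the state.

\smallskip\noindent\textbf{(A1).}
Coarse maps are constant. At other levels, couple the seeds so that $w'_{0:B}$ is the same for both states. In
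\eqref{eq:y} and \eqref{eq:v}, the coefficients of each row are non-negative and sum to at most
$1-\rho_l/2=1-ch_l^\zeta$. This proves (A1).

\smallskip\noindent\textbf{(A3).}
Apply a map that is not coarse to two states, with the same seed. If their tags agree, the distance decreases.
Otherwise let $j$ be the last position where the tags differ. If $j<B-1$, the indices agree and the new tags agree beyond
position $j+1$. So $d_0$ grows by a factor of at most $\sqrt\tau$. If $j=B-1$, the tag term cannot grow, and the
difference of the noises has $\mathbb{L}_2$ norm at most $2\sqrt2\,m\le(\sqrt\tau-1)\,\omega_{B-1}$. This proves (A3).

\smallskip\noindent\textbf{(A2).}
Fix a deterministic sequence of levels. We may discard it up to and including its last coarse level. The indices are
then i.i.d.\ uniform. We claim that $\|y_k\|_2\le6\eta_k$ at all times. This holds for $k=m$. If it holds for $k+1$, then
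iterating \eqref{eq:y}, whose damping factors lie in $[0,1-r_k]$, gives
$$
\|y_k\|_2\le\sigma_k\sqrt{2/r_k}+\sigma_k|\bar Z_k|/r_k+3\eta_{k+1}\le6\eta_k .
$$
It follows that $\|v_j\|_2\le8$, and that $\|d_0(X,x_0)\|_2\le CB\le B^2$ whenever the law of $X$ is in $\mathcal{R}$. This
proves the first part of (A2).

Now let $l<l'$. If $l$ is coarse, the two outputs are within $B^2\le B^\Lambda\delta_l$ of each other in $\mathbb{L}_2$ for
$d_0$, by the last bound and (F2). Otherwise $l'$ is not coarse either, and we may assume $l<l^*$. The outputs can then
differ only in $w_0$ and $y$. The tag contributes at most $\omega_0\le\delta_l$. In coordinate $y_k$, the damping
contributes at most $6\rho_l\eta_k\I\{\rho_l>r_k\}\le6\delta_l$, by (F1). The transfer contributes at most
$3r_k\eta_{k+1}\I\{\delta_l>r_k\eta_{k+1}\}\le3\delta_l$. The total is at most $9m\delta_l\le B^\Lambda\delta_l$.

\smallskip\noindent\textbf{The target.}
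We have $\pi=\pi_{l^*}$. By (F3), the stationary means satisfy
$$
\pi(y_k)=\tfrac12\pi(y_{k+1})+\sigma_k\bar Z_k/r_k,\qquad\pi(v_B)=\lambda^B\pi(y_1)+\bar Z_0 .
$$
Each term that involves $\bar Z$ is at most $\eta^2$ in absolute value, and the last claim follows.
\end{proof}

\subsection{What a Simulation Tree Can Reveal}

Choose the permutations uniformly, $\theta\sim\mathcal{N}(0,\eta^2)$ and $Z_k(i)\sim\mathcal{N}(0,1)$, all independently.
Consider an algorithm whose cost never exceeds $Q$. It makes at most $Q$ calls.

Coarse calls only return $x_0$, so we ignore them. To each state produced, associate the sequence of pairs
$(l\wedge l^*,u)$ that led to it from $x_0$. These sequences are the \emph{nodes} of a tree rooted at the empty
sequence. Every node other than the root has an index, that of its last step. It is called $k$-accurate if that step
is. A $k$-accurate call costs at least $(r_k\eta_{k+1})^{-\kappa}$, so
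\begin{equation}\label{eq:count}
\#\{k\text{-accurate nodes}\}\le Q\,(r_k\eta_{k+1})^\kappa .
\end{equation}
Let $\mathcal{E}$ be the event that distinct evaluations of the permutations during the run give distinct values. Here two
evaluations are distinct if their subscripts or their arguments differ.

\begin{lem}\label{lem:collision}
$\PP(\mathcal{E})\to1$ as $M\to\infty$, uniformly over such algorithms. On $\mathcal{E}$, two nodes with the same index
either both have depth at most $B$, or have the same ancestor $B$ generations above them.
\end{lem}

\begin{proof}
There are at most $N=(B+1)Q$ evaluations. Given the earlier ones, $(\theta,Z)$ and the randomness of the algorithm, a new
evaluation is uniform on at least $M-N$ values. Hence $\PP(\mathcal{E}^c)\le N^2/(M-N)$.

On $\mathcal{E}$, a value determines the evaluation that gave it. Thus the index of a node determines the tag $w_{B-1}$ of its
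parent, which determines the tag $w_{B-2}$ of its grandparent, and so on. Only the root has zero tags. Either this
procedure meets a zero, and the depth is at most $B$, or it gives the non-zero tag $w_0$ of the ancestor $B$ generations
above. The tag $w_0$ of a node determines its last step and the tag $w_0$ of its parent, and hence the node itself.
\end{proof}

Put $R_k=r_k\cdots r_{m-1}$, with $R_m=1$, and
$$
\mathcal{I}=R_1^2+\sum_{k=1}^{m-1}\frac{(r_k\eta_{k+1})^\kappa R_k^2}{\sigma_k^2}.
$$
For a fixed tree and fixed permutations, the coordinates $y$ and $v$ of every node are linear in $(\theta,Z)$. The next
lemma is the main step. It shows that a change in $\theta$ can be concealed by a small change in the table. We write
$|\cdot|$ for the Euclidean norm.

\begin{lem}\label{lem:hide}
On $\mathcal{E}$ there is a table $\dot Z$, depending only on the tree and the permutations, such that
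$|\dot Z|^2\le(2B)^{2m+1}Q\,\mathcal{I}$ and such that, for $(\theta,Z)=(1,\dot Z)$, the coordinate $v_B$ is zero at every
node.
\end{lem}

\begin{proof}
Write $\dot y_k$ for the coordinates under $(1,\dot Z)$, and $S_k$ for the maximum of $|\dot y_k|$ over the tree. Thus
$S_m=1$. We define $\dot Z_k$ for $k=m-1,\dots,1$ in turn, so that $\dot y_{k+1}$ is already known at stage $k$. In this
stage ``accurate'' means $k$-accurate. For a node $x$ with parent $x^-$, let
$$
f(x)=\tfrac12r_k\,\I\{x\text{ is accurate}\}\,\dot y_{k+1}(x^-),\qquad|f(x)|\le F:=\tfrac12r_kS_{k+1}.
$$
\emph{Mark} an index if it belongs to a node that is accurate or has an accurate descendant. If $i$ is marked and belongs
to a node of depth greater than $B$, let $x'$ be the ancestor $B$ generations above that node and set
$$
\sigma_k\dot Z_k(i)=-f(x').
$$
This is well defined by Lemma \ref{lem:collision}. Set all other entries of $\dot Z_k$ to zero.

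\smallskip\noindent\textbf{The size of $\dot y_k$.}
Follow a branch $x_0,x_1,x_2,\dots$ of the tree. Put $f_n=f(x_n)$ for $n\ge1$ and $f_n=0$ for $n\le0$. Let $\iota_n$ be the
indicator that the index of $x_n$ is marked. By \eqref{eq:y}, for some $\varrho_n\in[0,1]$,
$$
\dot y_k(x_n)=(1-\varrho_n)\,\dot y_k(x_{n-1})+f_n-\iota_nf_{n-B}.
$$
Let $A_n=f_{n-B+1}+\dots+f_n$ and $e_n=\dot y_k(x_n)-A_n$. Then $|A_n|\le BF$, $e_0=0$ and
$$
e_n=(1-\varrho_n)e_{n-1}-\varrho_nA_{n-1}+(1-\iota_n)f_{n-B}.
$$
By induction, $|e_n|\le BF+\sum_{j\le n}(1-\iota_j)|f_{j-B}|$. Let $n^*$ be the depth of the last accurate node on the
branch, or $0$ if there is none. Then $\iota_j=1$ for $j\le n^*$ and $f_{j-B}=0$ for $j>n^*+B$. So the sum has at most
$B$ non-zero terms. We conclude that $S_k\le3BF\le2Br_kS_{k+1}$, and hence
\begin{equation}\label{eq:S}
S_k\le(2B)^{m-k}R_k,\qquad|\dot Z_k(i)|\le(2B)^mR_k/\sigma_k .
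\end{equation}

\smallskip\noindent\textbf{The number of non-zero entries.}
Let $\dot Z_k(i)\ne0$. Since $i$ is marked, we can choose a node $x$ with index $i$ and a downward path from $x$ that
contains an accurate node. Let $z$ be the first accurate node on this path, possibly $x$ itself. The ancestor $B$
generations above $x$ is accurate, because $\dot Z_k(i)\ne0$. Therefore the nearest accurate strict ancestor of $z$ lies
between $1$ and $B$ generations above $x$. Given $z$, this leaves at most $B$ possibilities for $x$, and so for $i$. By
\eqref{eq:count} and \eqref{eq:S},
$$
|\dot Z_k|^2\le BQ\,(r_k\eta_{k+1})^\kappa\,(2B)^{2m}R_k^2/\sigma_k^2 .
$$

\smallskip\noindent\textbf{The observed coordinate.}
Consider a node with index $i$. If its depth is at most $B$, then $v_B=Z_0(i)$ by \eqref{eq:v}. Otherwise
$v_B=\lambda^By_1(x')+Z_0(i)$, where $x'$ is its ancestor $B$ generations above. Set $\dot Z_0(i)=-\lambda^B\dot y_1(x')$ in
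the second case, and set all other entries of $\dot Z_0$ to zero. This is again well defined, and it makes $v_B$ zero at
every node. At most $Q$ indices are used, so $|\dot Z_0|^2\le Q(2B)^{2m}R_1^2$. Summing over $k$ completes the proof.
\end{proof}

\begin{prop}\label{prop:lower}
In both cases, $\epsilon^{-2}/\mathcal{I}\lesssim\Cost(\epsilon)$.
\end{prop}

\begin{proof}
Let $Q=\eta^{-2}(2B)^{-2m-1}/\mathcal{I}$. Suppose that an algorithm has MSE at most $\epsilon^2$ and expected cost at most
$Q/16$ on every problem satisfying (A1--3). Modify it so that it stops and returns $0$ just before its cost would exceed
$Q$, and run it on the random problem. Let $\hat\theta$ be its output multiplied by $2^{m-1}\lambda^{-B}B^\Lambda$.

Choose $M$ so large that $\PP(\mathcal{E})\ge7/8$ and that $(\theta,Z)$ is typical with probability at least $7/8$. This is
possible by Lemma \ref{lem:collision} and the law of large numbers. On a typical problem, Markov's inequality shows that
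with probability at least $7/8$ the algorithm is not stopped and has error at most $4\epsilon$. By Lemma
\ref{lem:admissible},
\begin{equation}\label{eq:success}
\PP(|\hat\theta-\theta|\le\Delta)\ge3/4,\qquad\text{where }\Delta=C(B^\Lambda\epsilon+\eta^2)=o(\eta).
\end{equation}

Now condition on the permutations and on the randomness of the algorithm. The vector $(\theta/\eta,Z)$ is standard
Gaussian. Each observation is a linear functional of it, chosen as a function of the earlier observations. By induction
on their number, the conditional law of the vector given all observations is Gaussian, and its covariance is the
orthogonal projection onto the common kernel of the functionals used.

The tree, the event $\mathcal{E}$ and $\hat\theta$ are determined by this conditioning. On $\mathcal{E}$, Lemma \ref{lem:hide} shows
that the kernel contains $(1/\eta,\dot Z)$, with $|\dot Z|^2\le\eta^{-2}$. The conditional variance of $\theta$ is therefore
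at least $(\eta^{-2}+|\dot Z|^2)^{-1}\ge\eta^2/2$, so its conditional density is at most $1/\eta$. Hence
$$
\PP(|\hat\theta-\theta|\le\Delta)\le1/8+2\Delta/\eta .
$$
For small $\epsilon$ this contradicts \eqref{eq:success}. Thus $\Cost(\epsilon)\ge Q/16$.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem \ref{theo:main}]
For $\tau=1$, the cost in Proposition \ref{prop:crn} is $\lesssim\epsilon^{-2}+\epsilon^{-p_1}$, because
$h_L^{\beta/2-\zeta}$ is of exact order $\epsilon$. Lemma \ref{lem:easy} gives the matching lower bound.

For $\tau>1$, the upper bound is Proposition \ref{prop:upper}, with $m$ arbitrarily large when $b>0$. If $b\le0$, the
lower bound is Lemma \ref{lem:easy}. If $b>0$, use Case I. By \eqref{eq:balance}, $2aq=\nu(1-q)$. Hence
$r_k^2=(\eta_{k+1}/\eta_k)^\nu$ for $k<m$, and $R_k^2=(\eta/\eta_k)^\nu$. It follows that
$$
\frac{(r_k\eta_{k+1})^\kappa R_k^2}{\sigma_k^2}=\eta_k^{-b}\,\eta_{k+1}^\kappa\,R_{k+1}^2
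=\eta_{k+1}^{\kappa-bq-\nu}\,\eta^\nu=\eta^\nu,\qquad R_1^2=\eta^{\nu(1-q^{m-1})}.
$$
Proposition \ref{prop:lower} now gives $\epsilon^{-2-\nu(1-q^{m-1})}\lesssim\Cost(\epsilon)$. Since $m$ is arbitrary and
$p^\star=2+\nu$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:poly}]
Part 1 is Proposition \ref{prop:crn}. For part 2, use Case II with $2(m-1)\ge P+1$ and $s=\kappa q^{m-1}/(4m)$. Since
$R_k^2\le r_k\le1$ and $2q\le\kappa/2$,
$$
\frac{(r_k\eta_{k+1})^\kappa R_k^2}{\sigma_k^2}\le\eta_{k+1}^{\kappa-2q}\le\eta_1^{\kappa/2}\lesssim t^{-2m},
\qquad R_1^2=(2/t)^{2(m-1)}.
$$
Proposition \ref{prop:lower} gives $t^{P+1}\epsilon^{-2}\lesssim\Cost(\epsilon)$. The extra factor $t=\epsilon^{-s}$ absorbs
the logarithms.
\end{proof}

\section{Verifying the Assumptions}\label{app:verify}

\begin{proof}[Proof of Proposition \ref{prop:verify}]
\textbf{(A1).}
Truncation does not increase $d$. As in path coupling \cite{bubley}, the triangle inequality for $W_1$ reduces the claim
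to two truncated states that differ in one coordinate $j\le2^l$. Select the same coordinate for both, and couple the full
conditionals maximally. By (B1), the expected distance after the step is at most
$$
(1-\psi_j)j^{-\alpha}+\sum_i\psi_i\,i^{-\alpha}D_{ij}\le(1-\psi_j/2)\,j^{-\alpha}\le(1-\psi_1h_l^\zeta/2)\,j^{-\alpha}.
$$

\smallskip\noindent\textbf{(A2).}
Apply levels $l<l'$ to the same state with the same seed. The coordinates beyond $2^l$ contribute at most
$Ch_l^{\alpha-1}$ to the distance. The only other coordinate that can differ is the selected one, $i\le2^l$. Its two full
conditionals are within $\sum_{j>2^l}D_{ij}$ in total variation. Their $u$-quantiles differ only if $u$ lies between the
values of the two distribution functions at one of the points $0,\dots,S-1$. This has probability at most
$S\sum_{j>2^l}D_{ij}$. By (B1) and $\alpha>\zeta+1$, the mean square distance is at most
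$$
Ch_l^{2\alpha-2}+2S\sum_{j>2^l}\sum_i\psi_i\,i^{-2\alpha}D_{ij}
\le Ch_l^{2\alpha-2}+S\sum_{j>2^l}\psi_j\,j^{-\alpha}\le Ch_l^{\alpha+\zeta-1}.
$$
The space is bounded, so both parts of (A2) hold after $d$ is divided by a constant.
\end{proof}

\end{document}
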